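# Exact rates of entropic ergodicity and mixing for GINARMA count time series models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The GINARMA class of Bracher and Sobolová contains many compound Poisson INAR and INGARCH models. Its authors proved geometric ergodicity and β-mixing for order (1, 1), assuming finite variances. Under the same conditions and for every order $(p,q)$, we show that convergence to stationarity holds in relative entropy and that the process is information regular. The mutual information between past and future across a gap of length $n$ is asymptotic to a positive multiple of $\xi^{2n}$, where $\xi$ solves an explicit polynomial equation. Finite variances are necessary as well as sufficient for this rate. The β-mixing coefficients are asymptotic to a positive multiple of $\xi^n$. So are the ρ-mixing coefficients of the Poisson, Hermite and negative binomial models. In general, however, ρ-mixing can fail, even for a compound Poisson INAR(1) process whose imports have all exponential moments.

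## 1 Introduction

Limit theory for count time series rests on how quickly a process forgets its past. This question has mostly been studied separately for thinning-based INAR models and regression-based INGARCH models. Bracher and Sobolová [1] placed both in a single class, called GINARMA, whose members can be read as epidemic processes. Their Propositions 1 and 2 show that a subcritical GINARMA(1, 1) process with finite variances has a unique stationary law, is geometrically ergodic, and is geometrically β-mixing. The rates are left unspecified. We strengthen this result in three ways:

- For all orders $(p,q)$, we prove convergence in relative entropy, with its exact rate and leading constant (Proposition 1).
- We strengthen β-mixing to information regularity and find the exact asymptotics of both coefficients, also when only the counts are observed. The variance conditions of [1] turn out to be *equivalent* to the rate obtained. This is our main result (Proposition 2).
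- We find the exact asymptotics of the ρ-mixing coefficients for all the model families fitted in [1], at every order. We also show that the conditions of [1] do not imply ρ-mixing (Propositions 3 and 4).

The main obstacle is that relative entropy is sensitive to states of very small stationary probability. With arbitrary import and offspring distributions, these probabilities can be highly irregular. We avoid estimating them. Instead, we show that a chain of infection surviving from the distant past can be disguised as one started by a more recent import.

Section 2 recalls the model and earlier work. Section 3 treats entropy and β-mixing, Section 4 treats ρ-mixing, and Section 5 discusses what remains open. All proofs are in the Supplement.

## 2 Preliminaries

### 2.1 GINARMA($p,q$) models

**Definition 1** (following [1]). Let $\beta_1,\dots,\beta_q\ge0$ with $\bar\beta=\sum_j\beta_j<1$. The GINARMA($p,q$) model is
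$$X_t=\theta*\bigl[(1-\bar\beta)\circ E_t+\varepsilon_t\bigr],\qquad E_t=\sum_{j=1}^q\beta_j\circ E_{t-j}+\sum_{i=1}^p\kappa_i\bullet X_{t-i},$$
with the following ingredients.

1. The imports $\varepsilon_t$ are i.i.d. counts with mean $\tau\in(0,\infty)$.
2. The vector $(\kappa_1\bullet X_t,\dots,\kappa_p\bullet X_t)$ is a sum of $X_t$ independent copies of an offspring vector $Z\in\mathbb N_0^p$. Its mean $(\kappa_1,\dots,\kappa_p)$ satisfies $\kappa=\sum_i\kappa_i\in(0,\infty)$.
3. The thinnings $\beta_1\circ E_t,\dots,\beta_q\circ E_t,(1-\bar\beta)\circ E_t$ form a multinomial split of $E_t$.
4. The compounding $\theta*k$ is a sum of $k$ i.i.d. cluster sizes in $\{1,2,\dots\}$ with mean $\theta<\infty$.
5. All imports, offspring vectors, splits and cluster sizes are drawn independently.

In epidemic terms, $X_t$ counts infectious individuals and $E_t$ counts exposed clusters. Poisson imports and offspring give compound Poisson (CP) INGARCH models. Multinomial offspring with clusters of size one give the INAR and INARMA models of [1].

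We assume throughout that the process is subcritical, $\kappa\theta<1$. Finite variances are part of the definition in [1], but we list them as a separate condition:

**(V)** The imports, offspring vectors and cluster sizes have finite second moments.

The further condition $\Pr(\kappa_i\bullet1=1)>0$ of [1] is not needed.

### 2.2 Measures of dependence

Let $Y_t$ stand for either $X_t$ or the pair $(X_t,E_t)$. All results hold for both choices. Write $D$ for relative entropy, and $d_{\rm TV}(P,Q)=\sup_A|P(A)-Q(A)|$.

For the stationary process, let $Q$ be the law of $(Y_t)_{t\ge1}$. Let $\widehat Q_n$ be the conditional law of $(Y_{n+t})_{t\ge1}$ given $(Y_t)_{t\le0}$. We set
$$I_Y(n)=\mathbb E\,D(\widehat Q_n\|Q),\qquad \beta_Y(n)=\mathbb E\,d_{\rm TV}(\widehat Q_n,Q),\qquad \rho_Y(n)=\sup\operatorname{Corr}(\varphi,\psi).$$
The supremum is over square-integrable functions $\varphi$ of $(Y_t)_{t\le0}$ and $\psi$ of $(Y_t)_{t>n}$. The process is *information regular*, *β-mixing* or *ρ-mixing* if the respective coefficient tends to zero [2].

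The coefficient $I_Y(n)$ is the mutual information between past and future. Pinsker's inequality gives $2\beta_Y(n)^2\le I_Y(n)$, and there is no general bound in the opposite direction.

### 2.3 Known ergodicity and mixing results

The proof in [1] combines a theorem of Pakes [10] with one of Meitz and Saikkonen [8]. Szűcs [11] proved geometric ergodicity of subcritical multitype branching processes with immigration under weak moment conditions. Together with Lemma 1 below, this already gives geometric convergence in total variation for all $(p,q)$, at an unspecified rate.

Neumann [9] gave an explicit geometric bound on the β-mixing coefficients of contractive Poisson INGARCH(1, 1) models. Doukhan and Neumann [5] gave subgeometric bounds for nonlinear models of higher order. Debaly, Neumann and Truquet [4, Theorems 2.2 and 2.4] treated multivariate Poisson INGARCH(1, 1) and INAR(1) models. They obtained β-mixing at rate $O(c^n)$ for every $c$ above the relevant spectral radius. All of these are upper bounds based on total variation.

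Bradley [3] proved interlaced ρ-mixing for the Poisson INAR(1) model, and pointed to non-Poisson innovations as a case still to be explored.

For finite-state chains, a Taylor expansion relates mutual information to the square of the second eigenvalue (see e.g. [12]). Entropy bounds for thinning near a Poisson law appear in [6]. We know of no earlier entropy rate, or exact mixing asymptotics, for general import and offspring distributions.

## 3 Stochastic properties of the GINARMA($p,q$) model

### 3.1 An embedded branching process

Padding the coefficients with zeros, put
$$a_i=\beta_i+(1-\bar\beta)\theta\kappa_i,\qquad r=\max\{i:a_i>0\}.$$
Since $\sum_ia_i<1$, there is a unique $\xi\in(0,1)$ with
$$\sum_{i=1}^r a_i\xi^{-i}=1.$$
For $p=q=1$ this is $\xi=\beta_1+(1-\beta_1)\kappa\theta$. We assume that $\gcd\{i:a_i>0\}=1$. Remark 1 reduces the general case to this one.

Let $V_{t,i}$ be the number of exposed clusters which, at the end of period $t$, are already scheduled to be in $E_{t+i}$. We call them *particles of type $i$*, and set $V_t=(V_{t,1},\dots,V_{t,r})$. We write $|x|=\sum_ix_i$, and $e_j$ for the unit vectors. The next lemma is the multitype version of Lemma 1 in [1].

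**Lemma 1.** *The process $\{V_t\}$ is an $r$-type Galton–Watson process with immigration. A particle of type $i\ge2$ is replaced by one of type $i-1$. A particle of type 1 is replaced by*
$$B=\begin{cases}e_j&\text{with probability }\beta_j,\\ \text{a sum of }\theta*1\text{ copies of }Z&\text{with probability }1-\bar\beta.\end{cases}$$
*The immigration vector $\eta$ is a sum of $\theta*\varepsilon_t$ copies of $Z$. Given $V_t$, the path $(Y_{t+s})_{s\ge1}$ is independent of the history up to $t$, and its conditional law does not depend on $t$.*

*The chain has a unique stationary law $\pi$. This law has finite mean, and finite second moments under (V).*

Two functions will govern the dependence between past and future. The first measures the infection potential of a state:
$$h(x)=\sum_{i=1}^r\xi^{-i}x_i,\qquad H=h-\int h\,d\pi .$$
The second measures how detectable one additional old chain of infection is.

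**Lemma 2.** *Assume (V), and let $f_{n,i}$ be the law of the descendants of one type-$i$ particle after $n$ steps. There is a finite nonzero measure $\nu$ on $\mathbb N_0^r\setminus\{0\}$ such that $\xi^{-n}f_{n,i}(y)\to\xi^{-i}\nu(y)$ for $y\neq0$. The function*
$$S(x)=\frac1{\pi(x)}\sum_y\nu(y)\{\pi(x-y)-\pi(x)\},$$
*defined on the support of $\pi$, has mean zero and belongs to $L^2(\pi)$.*

Up to normalization, $\nu$ is the classical Yaglom limit [7]. The new point is that $S$ is square integrable without any regularity assumption on the distributions. For the stationary process, define
$$H_Y=\mathbb E[H(V_0)\mid Y_t,\ t\le0],\qquad S_Y=\mathbb E[S(V_0)\mid Y_t,\ t\ge1].$$

### 3.2 Ergodicity in relative entropy

Let $Q_{\lambda,n}$ be the law of the whole path $(Y_{n+t})_{t\ge1}$ when $V_0\sim\lambda$.

**Proposition 1.** *Assume (V). There are constants $C$ and $n_0$ such that every $\lambda$ with finite second moments satisfies*
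$$D(Q_{\lambda,n}\|Q)\le C\Bigl(1+\int|x|^2\,d\lambda\Bigr)\xi^{2n},\qquad n\ge n_0.\tag{1}$$
*Moreover, with $\lambda(H)=\int H\,d\lambda$,*
$$\xi^{-2n}D(Q_{\lambda,n}\|Q)\to\tfrac12\lambda(H)^2\,\mathbb E S_Y^2,\qquad \xi^{-n}d_{\rm TV}(Q_{\lambda,n},Q)\to\tfrac12|\lambda(H)|\,\mathbb E|S_Y|.\tag{2}$$

Fixing the initial values of $X$ and $E$, as in [1], produces such a law $\lambda$. By Pinsker's inequality, (1) therefore contains the geometric ergodicity proved there.

### 3.3 Information regularity and β-mixing

**Proposition 2.** *For a stationary subcritical GINARMA($p,q$) process,*
$$I_Y(n)=O(\xi^{2n})\quad\text{if and only if (V) holds.}$$
*In that case*
$$I_Y(n)\sim\tfrac12\,\mathbb EH_Y^2\;\mathbb ES_Y^2\;\xi^{2n},\qquad \beta_Y(n)\sim\tfrac12\,\mathbb E|H_Y|\;\mathbb E|S_Y|\;\xi^{n},\tag{3}$$
*and both constants are finite and strictly positive.*

**Remark 1.** Suppose $\gcd\{i:a_i>0\}=k>1$. Then every lag with a nonzero coefficient is a multiple of $k$. Given $V_0$, and also under stationarity, the process consists of $k$ independent interlaced GINARMA processes. Each has greatest common divisor one and root $\xi^k$, so our results apply to each of them. Relative entropy is convex and adds over independent components. Hence (1) and the equivalence in Proposition 2 remain true.

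**Remark 2.** Consider the INAR(1) model $X_t=\alpha\circ X_{t-1}+\varepsilon_t$ with any import distribution of finite variance. Here $\xi=\alpha$, $\nu=\alpha\delta_1$ and $H_X=X_0-\mathbb EX_0$. Writing $P_k=\Pr(X_0=k)$, we have $S_X=\alpha(P_{X_1-1}/P_{X_1}-1)$. Thus
$$I_X(n)\sim\frac{\alpha^{2n+2}}2\operatorname{Var}(X_0)\sum_{k:P_k>0}\frac{(P_{k-1}-P_k)^2}{P_k}.$$
The sum is the discrete Fisher information of $X_0$. For Poisson imports, the right-hand side equals $\alpha^{2n+2}/2$.

**Remark 3.** The coefficient $I_X(n)$ is the largest expected gain in logarithmic score that past counts offer for forecasting beyond horizon $n$. The negative binomial INGARCH fits in [1] have $\xi\approx0.84$ for measles and $\xi\approx0.85$ for mumps. In both fitted models, this gain eventually halves about every two weeks.

## 4 Extending the results to ρ-mixing

### 4.1 Poisson, Hermite and negative binomial models

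**Proposition 3.** *Suppose that the imports, offspring and cluster sizes each have some finite exponential moment, and that at least one of the following holds:*

*(a) $\Pr(|B|\ge2)>0$;*

*(b) $\Pr(\varepsilon_t\ge k)\ge e^{-Ck}$ for some $C$ and all $k\ge1$;*

*(c) $\varepsilon_t$ is compound Poisson with bounded summands.*

*Then*
$$\rho_Y(n)\sim\bigl(\mathbb EH_Y^2\;\mathbb ES_Y^2\bigr)^{1/2}\xi^n,\qquad\text{and hence}\qquad I_Y(n)\sim\tfrac12\rho_Y(n)^2.$$

Case (a) covers the Poisson, Hermite and negative binomial INGARCH models. For INAR and INARMA models, case (b) covers negative binomial imports, and case (c) covers Poisson and Hermite imports.

### 4.2 General compound Poisson imports

Moment conditions alone are not enough. In particular, the theorem of Bradley [3] does not extend to all CP imports.

**Proposition 4.** *For every $\alpha\in(0,1)$ there is a stationary INAR(1) process $X_t=\alpha\circ X_{t-1}+\varepsilon_t$ with compound Poisson imports such that $\mathbb Ee^{s\varepsilon_t}<\infty$ for all $s$, but $\rho_X(n)=1$ for all $n$.*

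Both φ-mixing and ψ-mixing imply ρ-mixing [2]. None of these three properties can therefore be added to Proposition 2.

## 5 Discussion

Past and future of a GINARMA process are linked by chains of infection that survive across the gap. To first order a single chain survives, which happens with probability of order $\xi^n$. The past predicts this event through $H_Y$, and the future detects it through $S_Y$. This explains why the constants factorize. It also explains why hiding the exposed pool affects only the constants and not the rates.

Some questions remain open. When a variance is infinite, we show that the rate $\xi^{2n}$ fails, but we do not determine what replaces it. Our conditions for ρ-mixing are only sufficient. Finally, the constants involve conditional expectations and will usually have to be computed numerically.

## References

[1] J. Bracher and B. Sobolová. A class of count time series models uniting compound Poisson INAR and INGARCH models. arXiv:2204.12449.

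[2] R. C. Bradley. Basic properties of strong mixing conditions. A survey and some open questions. *Probab. Surv.* 2 (2005).

[3] R. C. Bradley. On mixing properties of some INAR models. arXiv:1509.09303.

[4] Z. M. Debaly, M. H. Neumann and L. Truquet. Mixing properties of nonstationary multivariate count processes. arXiv:2311.10692.

[5] P. Doukhan and M. H. Neumann. Absolute regularity of semi-contractive GARCH-type processes. arXiv:1711.04282.

[6] P. Harremoës, O. Johnson and I. Kontoyiannis. Thinning, entropy, and the law of thin numbers. *IEEE Trans. Inform. Theory* 56 (2010).

[7] A. Joffe and F. Spitzer. On multitype branching processes with $\rho\le1$. *J. Math. Anal. Appl.* 19 (1967).

[8] M. Meitz and P. Saikkonen. Ergodicity, mixing, and existence of moments of a class of Markov models with applications to GARCH and ACD models. *Econometric Theory* 24 (2008).

[9] M. H. Neumann. Absolute regularity and ergodicity of Poisson count processes. *Bernoulli* 17 (2011).

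[10] A. G. Pakes. Branching processes with immigration. *J. Appl. Probab.* 8 (1971).

[11] G. Szűcs. Ergodic properties of subcritical multitype Galton–Watson processes. arXiv:1402.5539.

[12] Temporal information. arXiv:2612.48381.

# Supplementary material

Constants $c,C>0$ depend only on the model and may change from line to line. **Products and powers of measures on $\mathbb N_0^r$ are convolutions.** Inequalities between measures are pointwise, and $|\mu|$ is the total mass of a measure $\mu$. A signed measure that is absolutely continuous with respect to $\pi$ is identified with its density when we take its $L^2(\pi)$ norm $\|\cdot\|$.

## A Proofs for Section 3: Stochastic properties

### A.1 Embedded branching process, Lemma 1

The clusters in $E_{t+1}$ are exactly the type-1 particles of $V_t$. Each is either rescheduled or turns infectious and produces offspring. Every other particle moves one period closer to its scheduled time. This gives the branching description, and the conditional independence follows from item 5 of Definition 1.

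The mean matrix $M$ has entries $M_{1i}=a_i$ and $M_{i,i-1}=1$, and zeros elsewhere. It is irreducible because $a_r>0$, and primitive by the gcd assumption. The positive vector $(\xi^{-i})_i$ is a right eigenvector with eigenvalue $\xi$, so $\xi$ is the Perron root. Without immigration, the expectation of $h$ is thus multiplied by $\xi$ at each step.

We use the following notation from now on.

- $F_{n,i}$ is the restriction of $f_{n,i}$ to nonzero states. We put $s_{n,i}=|F_{n,i}|$ and $F_n=\sum_iF_{n,i}$.
- $g_j$ is the law of the descendants of one immigration vector after $j$ steps. We put $\pi_n=g_0g_1\cdots g_{n-1}$.

Since $h(x)\ge|x|$, Markov's inequality gives
$$s_{n,i}\le C\xi^n,\qquad 1-g_j(0)\le C\xi^j.\tag{S1}$$
The standard decomposition by ancestors (see e.g. [11]) gives the transition law
$$P^n(x,\cdot)=\pi_n\prod_i f_{n,i}^{\,x_i}.\tag{S2}$$
By (S1), this converges in total variation to $\pi=\prod_{j\ge0}g_j$ for every $x$. Hence $\pi$ is the unique stationary law, and $\int h\,d\pi=\mathbb Eh(\eta)/(1-\xi)<\infty$.

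Under (V), the random sums $B$ and $\eta$ have finite second moments. Therefore
$$\mathbb E[h(V_1)^2\mid V_0=x]\le\xi^2h(x)^2+C\{1+h(x)\}.$$
Starting from $V_0=0$, it follows that $\int h^2d\pi_n$ is bounded in $n$. Fatou's lemma gives $\int h^2d\pi<\infty$. ∎

### A.2 Square integrability of $S$, Lemma 2

Fix $d\ge1$ such that all entries of $M^d$ are positive. Fix $n_0\ge1$ such that $s_{n,i}\le\frac12$ and $\sum_{j\ge n}\{1-g_j(0)\}\le\frac12$ for $n\ge n_0$. Then
$$\pi_n\le2\pi,\qquad n\ge n_0.\tag{S3}$$
Let $u$ be a positive left Perron eigenvector of $M$, and put $s_n=\sum_iu_is_{n,i}$. By primitivity, $s_n>0$. The first auxiliary lemma does not use (V).

**Lemma S1.** *For $n\ge n_0$ and all types $i,l$,*
$$f_{n+d,i}\ge cf_{n,l},\qquad g_{n+d}\ge cf_{n,l},\qquad cs_n\le s_{n,i}\le Cs_n.\tag{S4}$$
*Moreover, $s_{n+1}/s_n\to\xi$. If $\mathbb E|B|^{3/2}<\infty$, then $s_n\ge c\xi^n$.*

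*Proof.* Choose $x$ with $x_l\ge1$ and $f_{d,i}(x)>0$. Require that the population after $d$ steps is $x$, and that all its members except one specified type-$l$ particle have no descendants $n$ steps later. This gives
$$f_{n+d,i}\ge f_{d,i}(x)\,2^{-|x|}f_{n,l}.$$
The same argument applies to $g_d$, whose mean vector is positive. Survival probabilities decrease in time, so $s_{n,i}\ge s_{n+d,i}\ge cs_{n,l}$. This proves (S4).

If independent events have probabilities summing to $w$, their union has probability between $w-\min(w,w^2)$ and $w$. Conditioning on the first generation therefore gives
$$0\le\xi s_n-s_{n+1}\le C\,\mathbb E\min\bigl(|B|s_n,|B|^2s_n^2\bigr).$$
By dominated convergence, the right-hand side is $o(s_n)$. If $\mathbb E|B|^{3/2}<\infty$, it is $O(s_n^{3/2})$. In that case the positive numbers $s_{n+1}/(\xi s_n)=1-O(\xi^{n/2})$ have a positive infinite product. ∎

For the rest of this subsection we assume (V). Define
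$$F(y)=\sup_{n\ge n_0}\xi^{-n}F_n(y),\qquad G(y)=\sum_{n\ge n_0}F_n(y).$$
Up to a constant, $F$ dominates the law of a family conditioned to survive to any age $n\geq n_0$. The measure $G$ describes unconditioned families of all these ages. The two measures have the same support.

**Lemma S2.** *The measure $F$ is finite, the limit $\nu$ of Lemma 2 exists and is nonzero, and*
$$J:=\sum_{y:\,G(y)>0}\frac{F(y)^2}{G(y)}<\infty.$$

*Proof.* Start from one particle of type $i$. Let $K_n$ be the number of its children that have descendants $n$ steps after their birth. Let $T_{n,i}$ be the part of $F_{n+1,i}$ arising on $\{K_n\ge2\}$, and put $T_n=\sum_iT_{n,i}$. Then
$$F_{n+1,i}=\sum_l\bigl(M_{il}-m_{n,il}\bigr)F_{n,l}+T_{n,i}.\tag{S5}$$
Here $m_{n,il}$ is the expected number of type-$l$ children for which the family of some other child survives. By (S1) and $\mathbb E|B|^2<\infty$,
$$0\le m_{n,il}\le C\xi^n,\qquad |T_n|\le C\xi^{2n}.$$
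The matrices $(M/\xi)^n$ are bounded. Dropping the terms $m_{n,il}$ and iterating (S5), we get
$$F\le C(F_{n_0}+T),\qquad T=\sum_{n\ge n_0}\xi^{-n}T_n.\tag{S6}$$
In particular, $F$ is finite.

For fixed $y$, (S5) now shows that the vector $(\xi^{-n}F_{n,i}(y))_i$ is multiplied by $M/\xi$ at each step, up to errors that are absolutely summable in $n$. By the Perron–Frobenius theorem, $(M/\xi)^n$ converges to a projection onto the span of $(\xi^{-i})_i$. The vector therefore has a limit of the form $(\xi^{-i}\nu(y))_i$, and $\nu\le F$. By dominated convergence and Lemma S1,
$$\xi^{-i}|\nu|=\lim_n\xi^{-n}s_{n,i}>0.$$

It remains to bound $J$. The part of $T_n$ arising on $\{K_n=2\}$ is at most $CF_n^2\le C\xi^{2n}F^2$. The part $T_n'$ arising on $\{K_n\ge3\}$ has mass at most $C\,\mathbb E\min\{1,(|B|\xi^n)^3\}$. Splitting the following sum where $k\xi^n$ crosses 1 shows that
$$\sum_{n\ge0}\xi^{-2n}\min\{1,(k\xi^n)^3\}\le Ck^2,\qquad k\in\mathbb N_0.$$
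Hence $W=F^2+\sum_{n\ge n_0}\xi^{-2n}T_n'$ is a finite measure, and $T_n\le C\xi^{2n}W$. We also have $T_n\le F_{n+1}\le G$. Combining the two bounds and summing two geometric series yields
$$T(y)\le\sum_{n\ge n_0}\min\bigl\{\xi^{-n}G(y),\,C\xi^nW(y)\bigr\}\le C\sqrt{G(y)W(y)}.$$
With (S6) and $F_{n_0}\le G$, this gives $F(y)^2/G(y)\le C\{F_{n_0}(y)+W(y)\}$, which is summable. ∎

The next lemma hides $k$ additional families among those descended from imports.

**Lemma S3.** *For every $k\ge0$, the measure $\pi F^k$ is absolutely continuous with respect to $\pi$, and $\|\pi F^k\|\le e^{Ck^2}$.*

*Proof.* For $j\ge n_0$ write $g_j=g_j(0)(\delta_0+w_j)$, so that $|w_j|\le C\xi^j$. For a finite set $A\subset\{n_0,n_0+1,\dots\}$ put $w_A=\prod_{j\in A}w_j$. We split $\pi$ according to the number $m$ of ages $j\ge n_0$ whose imports still have descendants. This number is finite by the Borel–Cantelli lemma, so
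$$\pi=\sum_{m\ge0}\pi^{(m)},\qquad \pi^{(m)}=\Bigl(\prod_{j\ge n_0}g_j(0)\Bigr)\,\pi_{n_0}\sum_{\#A=m}w_A.$$
The elements of $A$ are distinct, which gives
$$|\pi^{(m)}|\le C^m\sum_{0\le j_1<\dots<j_m}\xi^{j_1+\dots+j_m}\le C^m\xi^{m(m-1)/2}.\tag{S7}$$

Take $A$ with $\#A=m$ and an age $j\ge n_0$. Let $l\in\{1,\dots,m+1\}$ be minimal such that $j'=j+ld\notin A$. Applying (S4) $l$ times gives $F_j\le C^{m+1}w_{j'}$, and hence
$$w_AF_j\le C^{m+1}w_{A\cup\{j'\}}.$$
A given set $A\cup\{j'\}$ arises from at most $(m+1)^2$ pairs $(A,j)$, because the pair is determined by $j'$ and $l$. Summing over the pairs, we find $C_1\ge1$ with $\pi^{(m)}G\le C_1^{m+1}\pi^{(m+1)}$ for all $m$. By iteration,
$$\pi^{(m)}G^k\le C_1^{k(m+k)}\pi.\tag{S8}$$

Let $\varphi\ge0$ and $k\ge1$. The Cauchy–Schwarz inequality in the variables $(x,y_1,\dots,y_k)$ gives
$$\sum\varphi(x+y_1+\dots+y_k)\,\pi^{(m)}(x)\prod_{l=1}^kF(y_l)\le\Bigl(\int\varphi^2\,d(\pi^{(m)}G^k)\Bigr)^{1/2}\bigl(|\pi^{(m)}|\,J^k\bigr)^{1/2}.$$
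Summing over $m$ and using (S7) and (S8), we obtain
$$\int\varphi\,d(\pi F^k)\le\|\varphi\|\,e^{Ck^2}\sum_{m\ge0}e^{Ckm-cm^2}\le\|\varphi\|\,e^{Ck^2}.$$
Taking for $\varphi$ the indicator of a $\pi$-null set gives absolute continuity. The norm bound follows by duality. The case $k=0$ is trivial. ∎

The function $S$ is the density of $\pi\nu-|\nu|\pi$, a signed measure of total mass zero. Since $\nu\le F$, Lemma 2 follows from Lemmas S2 and S3. ∎

### A.3 Expansion of the transition law

We continue to assume (V). The full transition density is not controlled in $L^2(\pi)$ well enough for our purposes, so we measure one remainder with
$$\Psi(t)=|t|\log(1+|t|).$$
This function is convex, with $\Psi(t)\le t^2$ and $\Psi(2t)\le4\Psi(t)$. Consequently $\Psi(s+t)\le2\Psi(s)+2\Psi(t)$.

Let $N_n$ be the number of particles of $V_0$ that have descendants in $V_n$.

**Lemma S4.** *For $n\ge n_0$, the law $P^n(x,\cdot)$ has $\pi$-density*
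$$1+\xi^nH(x)S+R_{n,x}+R^*_{n,x},$$
*where $R^*_{n,x}$ is the density of $\Pr_x(V_n\in\cdot\,,N_n\ge3)$. The quantity*
$$\epsilon_n(x)=\xi^{-2n}\Bigl(\|R_{n,x}\|^2+\int\Psi(R^*_{n,x})\,d\pi\Bigr)$$
*is at most $C(1+|x|^2)$, and tends to zero for each $x$.*

*Proof.* Put $z=|x|\xi^n$. Condition on the set of initial particles whose families survive, and suppose their types are $i_1,\dots,i_k$. By (S2), (S3) and Lemma S1, the conditional law of $V_n$ is
$$\pi_n\prod_{l=1}^k\frac{F_{n,i_l}}{s_{n,i_l}}\le2C^k\,\pi F^k.\tag{S9}$$
By Lemma S3 it has a density $\ell$ with $\|\ell\|\le2e^{Ck^2}$.

*Three or more surviving families.* Jensen's inequality for the probability measure $\ell\,d\pi$ gives
$$\int\Psi(\ell)\,d\pi\le\log(1+\|\ell\|^2)\le C(1+k^2).$$
The function $R^*_{n,x}$ is a mixture of such densities with total weight at most one. By convexity and $\Psi(0)=0$,
$$\int\Psi(R^*_{n,x})\,d\pi\le C\,\mathbb E_x[N_n^2;N_n\ge3]\le C\min(z^2,z^3).\tag{S10}$$
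For the last step, note that $N_n$ is a sum of independent indicators, so its $j$-th factorial moment is at most $(Cz)^j$. For $k\ge3$ we have $k^2\le\frac32k(k-1)\le\frac32k(k-1)(k-2)$. The bound (S10) proves both claims for $R^*_{n,x}$.

*At most two surviving families.* Put $U_{n,i}=\pi_n(F_{n,i}-s_{n,i}\delta_0)$, and define $\Delta_{n,x}$ by
$$\Pr\nolimits_x(V_n\in\cdot\,,N_n\le2)=\pi_n+\sum_ix_iU_{n,i}+\Delta_{n,x}.\tag{S11}$$
For $x_i\ge1$, let $b_i\le\min(1,Cz)$ be the probability that some family survives other than that of a specified type-$i$ particle. Then
$$\Delta_{n,x}=\Bigl\{\Pr\nolimits_x(N_n=0)-1+\sum_ix_is_{n,i}\Bigr\}\pi_n-\sum_ix_ib_i\,\pi_nF_{n,i}+\Pr\nolimits_x(V_n\in\cdot\,,N_n=2).$$
The term in braces lies between 0 and $C\min(z,z^2)$. By (S9), $\|\pi_nF_{n,i}\|\le C\xi^n$, and the last term has norm at most $C\Pr_x(N_n=2)\le C\min(1,z^2)$. Hence
$$\|\Delta_{n,x}\|\le C\min(z,z^2).\tag{S12}$$
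By Lemma S2, the density of $\xi^{-n}U_{n,i}$ converges pointwise to $\xi^{-i}S$. It is dominated by the density of $C(\pi+\pi F)$, so by Lemma S3 the convergence also holds in $L^2(\pi)$.

*Centring.* Let a bar denote integration over $x\sim\pi$. Stationarity and (S11) give, in terms of densities,
$$1=\pi_n+\sum_i\bar x_iU_{n,i}+\bar\Delta_n+\bar R^*_n.$$
By (S12), $\|\bar\Delta_n\|=O(\xi^{2n})$. The function $\bar R^*_n$ is the density of a part of $\pi$, so $0\le\bar R_n^*\le1$. Dominated convergence then gives
$$\|\bar R_n^*\|^2\le\Pr\nolimits_\pi(N_n\ge3)\le C\int\min(z^2,z^3)\,\pi(dx)=o(\xi^{2n}).$$
Eliminating $\pi_n$ from (S11) yields the asserted expansion, with
$$R_{n,x}=\sum_i(x_i-\bar x_i)\bigl(U_{n,i}-\xi^{n-i}S\bigr)+\Delta_{n,x}-\bar\Delta_n-\bar R^*_n.$$
The preceding bounds show that $\|R_{n,x}\|\le C(1+|x|)\xi^n$, and that $\|R_{n,x}\|=o(\xi^n)$ for fixed $x$. ∎

### A.4 Ergodicity in relative entropy, Proposition 1

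By Lemma 1, the path after time $n$ is generated from $V_n$ by a fixed Markov kernel. If $V_n$ has $\pi$-density $\ell$, then $dQ_{\lambda,n}/dQ$ is therefore $\mathbb E[\ell(V_0)\mid Y_t,\ t\ge1]$, computed under stationarity. Lemma S4 gives
$$\frac{dQ_{\lambda,n}}{dQ}=1+\xi^nL+L_n,\qquad L=\lambda(H)S_Y.$$
Applying Jensen's inequality to the integral over $\lambda$ and to the conditional expectation, we get
$$\xi^{-2n}\,\mathbb E\Psi(L_n)\le2\int\epsilon_n\,d\lambda.\tag{S13}$$
The right-hand side is at most $C(1+\int|x|^2d\lambda)$, and it tends to zero by dominated convergence.

The relative entropy equals $\mathbb E\Phi(\xi^nL+L_n)$, where $\Phi(t)=(1+t)\log(1+t)-t$. We have $0\le\Phi\le2\Psi$ on $[-1,\infty)$. Indeed, $\Phi\le\Psi$ for $t\ge0$, while $\Phi(t)\le t^2\le\Psi(t)/\log2$ on $[-1,0]$. Hence
$$0\le\xi^{-2n}\Phi(\xi^nL+L_n)\le4L^2+4\xi^{-2n}\Psi(L_n).\tag{S14}$$
Taking expectations proves (1).

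Next, $\Psi(\mathbb E|L_n|)\le\mathbb E\Psi(L_n)=o(\xi^{2n})$, so $\mathbb E|L_n|=o(\xi^n)$. This proves the total variation limit in (2).

Since $\Phi(t)\sim t^2/2$ at zero, it also shows that the middle term of (S14) converges in probability to $L^2/2$. By (S13), the right-hand side of (S14) converges in $L^1$. The middle term is thus uniformly integrable, and its expectation converges to $\mathbb EL^2/2$. ∎

### A.5 Information regularity and β-mixing, Proposition 2

**Asymptotics.** Assume (V), and let $\lambda$ be the conditional law of $V_0$ given $(Y_t)_{t\le0}$. By Lemma 1, $\widehat Q_n=Q_{\lambda,n}$. Moreover, $\lambda(H)=H_Y$ and $\mathbb E\int|x|^2d\lambda=\mathbb E|V_0|^2<\infty$. The limits (2) therefore hold almost surely. The bound (1), with Pinsker's inequality in the case of total variation, allows us to take expectations by dominated convergence. This gives the limits in (3).

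**A test function.** This step does not use (V). Let $\varphi_n=2^{-(X_{n+1}+\dots+X_{n+r})}$. The initial particles and the later imports contribute independently to the exponent, so
$$\mathbb E[\varphi_n\mid V_0=x]=c_n\prod_i(1-\sigma_{n,i})^{x_i},\qquad c_n\ge\mathbb E\varphi_n=\mathbb E\varphi_0>0.\tag{S15}$$
A family that is extinct in $V_n$ contributes nothing. Any particle of $V_n$ reaches its scheduled time within $r$ periods, and then turns infectious with probability $1-\bar\beta$. Hence, for all $n\ge0$,
$$\tfrac12(1-\bar\beta)s_{n,i}\le\sigma_{n,i}\le s_{n,i}.\tag{S16}$$

**Positivity of the constants.** Assume (V). The definition of $S$ and (S15) give
$$\mathbb E[S_Y\varphi_0]=\mathbb E[S(V_0)\varphi_0]=\mathbb E\varphi_0\cdot\sum_y\nu(y)\Bigl\{\prod_i(1-\sigma_{0,i})^{y_i}-1\Bigr\}<0.$$
Thus $S_Y$ does not vanish almost surely.

The vector $V_0$ includes all offspring of the $X_0$ current infectives. Given the past, their expected number is $\kappa X_0$. Hence $H_Y\ge\kappa X_0-\int h\,d\pi$, and it suffices to show that $X_0$ is unbounded. Lemma S3 gives $\pi F^k\ll\pi$ for every $k$, so $|V_0|$ is unbounded. Since $|V_0|\le E_1+\dots+E_r$, the variable $E_0$ is unbounded by stationarity. So is $X_0\ge(1-\bar\beta)\circ E_0$.

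**Necessity of (V).** Now assume only finite means, and suppose that $I_Y(n)=O(\xi^{2n})$. Data processing and Pinsker's inequality give
$$I_Y(n)\ge2\,\mathbb E\bigl(\mathbb E[\varphi_n\mid X_0]-\mathbb E\varphi_n\bigr)^2.$$
We know that $\mathbb E|V_0|<\infty$. Also, each infective at time 0 independently has offspring with probability $\Pr(Z\ne0)>0$. For $n\ge n_0$, (S4), (S15) and (S16) therefore yield
$$\mathbb E\varphi_n\ge c_n(1-Cs_n),\qquad \mathbb E[\varphi_n\mid X_0=k]\le c_ne^{-cks_n}.$$
For a suitable fixed $k_0$, all $k\ge k_0$ and all large $n$, the first expectation exceeds the second by at least $c\min(1,ks_n)$. Consequently
$$\mathbb E\min(1,X_0s_n)^2\le CI_Y(n)+k_0^2s_n^2=O(\xi^{2n}).\tag{S17}$$

We claim that, for $\gamma\ge1$, $\mathbb EX_0^\gamma<\infty$ forces the imports, cluster sizes and offspring to have finite $\gamma$-th moments. First, $X_0\ge\varepsilon_0$. Second, on $\{\varepsilon_0\ge1\}$ the count $X_0$ is at least the size of the first imported cluster. Third, on the same event $X_i\ge(1-\bar\beta)\circ Z_i$, where $Z$ is the offspring vector of the first imported individual. By Jensen's inequality, this thinned variable has $\gamma$-th moment at least $(1-\bar\beta)^\gamma\,\mathbb EZ_i^\gamma$. The claim follows.

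By (S17), $\Pr(X_0\ge1/s_n)=O(\xi^{2n})$. Since $s_{n+1}/s_n\to\xi$,
$$\mathbb EX_0^{3/2}\le C+C\sum_ns_{n+1}^{-3/2}\xi^{2n}<\infty.$$
The claim and Minkowski's inequality give $\mathbb E|B|^{3/2}<\infty$. Lemma S1 then gives $s_n\ge c\xi^n$. Dividing (S17) by $s_n^2$, we see that $\mathbb E\min(1/s_n,X_0)^2$ is bounded. Hence $\mathbb EX_0^2<\infty$, and the claim with $\gamma=2$ yields (V). ∎

## B Proofs for Section 4: ρ-mixing

### B.1 Asymptotics of the maximal correlation, Proposition 3

**Tails of the stationary law.** Put $\omega(t)=t$ if (a) or (b) holds, and $\omega(t)=t\log(et)$ otherwise. We first show that
$$e^{-C\omega(t)}\le\Pr(|V_0|\ge t)\le Ce^{-c\omega(t)},\qquad t\ge1.\tag{S18}$$

Fix $\xi'\in(\xi,1)$. Differentiating at zero shows that, for all sufficiently small $s\ge0$,
$$\log\int e^{sh}df_{1,i}\le\xi's\,h(e_i),\qquad \log\mathbb Ee^{sh(\eta)}\le Cs.$$
By induction, $\log\int e^{sh}dg_j\le Cs(\xi')^j$. Thus $\pi$ has an exponential moment, which is the upper bound in (S18) when $\omega(t)=t$.

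Under (a), a type-1 particle has at least two type-1 descendants after $d+1$ steps with some probability $b>0$. It therefore has at least $2^m$ of them after $m(d+1)$ steps with probability at least $b^{2^m}$. Since $\Pr(V_{0,1}\ge1)>0$, stationarity gives the lower bound.

Under (b), the lower bound follows from $\Pr(|V_0|\ge k)\ge\Pr(\varepsilon_0\ge k)\Pr(Z\ne0)^k$.

In the remaining case, (c) holds and $|B|\le1$. The imports arrive in a Poisson number of batches, each of size at most some $\zeta$. Each imported cluster has at most one descendant particle at any time. The number $\Pi$ of batches with descendants in $V_0$ is Poisson with finite positive mean, and $\Pi\le|V_0|\le\zeta\Pi$. The usual bounds on Poisson tails now give (S18).

Next we show that, for some $\Lambda$ and all $k\ge1$,
$$\pi\{x:\ \min_ix_i\ge k,\ |x|\le\Lambda k\}\ge e^{-C\omega(k)}.\tag{S19}$$
On $\{|V_0|\ge rk\}$, assign $k$ particles to each type $l$, and require each of them to have a type-$l$ descendant after $d$ steps. This gives
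$$\Pr(\min_iV_{d,i}\ge k)\ge c^{rk}e^{-C\omega(rk)}\ge e^{-C\omega(k)}.$$
We have $\omega(\Lambda k)\ge\Lambda\omega(k)$. For large $\Lambda$, (S18) therefore shows that $\Pr(|V_d|>\Lambda k)$ is at most half of this lower bound. This proves (S19).

**Reduction to three or more families.** Let $\varphi$ and $\psi$ be centred functions of the past and the future, each of unit variance. Put $\tilde\varphi(V_0)=\mathbb E[\varphi\mid V_0]$ and $\tilde\psi(V_n)=\mathbb E[\psi\mid V_n]$. By the Markov property, $\mathbb E[\varphi\psi]=\mathbb E[\tilde\varphi(V_0)\tilde\psi(V_n)]$.

Lemma S4 and dominated convergence give $\int\|R_{n,x}\|^2\pi(dx)=o(\xi^{2n})$. Hence, uniformly in $\varphi$ and $\psi$,
$$\mathbb E[\varphi\psi]=\xi^n\,\mathbb E[\varphi H(V_0)]\,\mathbb E[\psi S(V_n)]+\mathbb E[\tilde\varphi(V_0)\tilde\psi(V_n);N_n\ge3]+o(\xi^n).$$
The supremum of the first term is $\xi^n(\mathbb EH_Y^2\,\mathbb ES_Y^2)^{1/2}$. It remains to show that the second term is $o(\xi^n)$ uniformly. Put $m=\xi^{-n/4}$, and split $\{N_n\ge3\}$ into
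$$\mathcal A=\{N_n\ge3,\ |V_0|\le mN_n\},\qquad \mathcal B=\{N_n\ge3,\ |V_0|>mN_n\}.$$

**The event $\mathcal A$.** Given $V_0=x$, this event requires $N_n\ge k:=\max(3,\lceil|x|/m\rceil)$. For large $n$ and all $x$,
$$\Pr\nolimits_x(\mathcal A)\le\binom{|x|}{k}(C\xi^n)^k\le(eCm\xi^n)^k\le C\xi^{9n/4}.$$
Thus $\mathbb E[\tilde\varphi(V_0)^2;\mathcal A]\le C\xi^{9n/4}$. By Cauchy–Schwarz, $\mathcal A$ contributes $O(\xi^{9n/8})$.

**The event $\mathcal B$.** Let $\mathbf N$ count, by type, the initial particles whose families survive. Fix a vector $\mathbf k$ with $k=|\mathbf k|\ge3$. For a state in the set (S19), require that $k$ specified particles with type counts $\mathbf k$ have surviving families and that the others do not. For $n\ge n_0$ this gives
$$\Pr(\mathbf N=\mathbf k)\ge e^{-C\omega(k)}(c\xi^n)^k2^{-\Lambda k}\ge e^{-Cn\omega(k)}.$$
By (S18), uniformly in $\mathbf k$,
$$\Pr(\mathcal B\mid\mathbf N=\mathbf k)\le\frac{\Pr(|V_0|>mk)}{\Pr(\mathbf N=\mathbf k)}\le Ce^{-(cm-Cn)\omega(k)}=o(\xi^{2n}).$$
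By (S9), $V_0$ and $V_n$ are conditionally independent given $\mathbf N$. Hence $\mathbb E[\tilde\psi(V_n)^2;\mathcal B]=o(\xi^{2n})$ uniformly. By Cauchy–Schwarz, $\mathcal B$ contributes $o(\xi^n)$. ∎

### B.2 An INAR(1) process that is not ρ-mixing, Proposition 4

**Construction.** Imports arrive in batches of sizes $1=m_1<m_2<\cdots$. Specifically,
$$\varepsilon_t=\sum_{k\ge1}m_k\Pi_{t,k},\qquad \Pi_{t,k}\sim\operatorname{Pois}(\gamma_k)\ \text{independently},\qquad\gamma_k=e^{-km_k}.$$
This is a CP distribution, and $\log\mathbb Ee^{s\varepsilon_t}=\sum_k\gamma_k(e^{sm_k}-1)$ is finite for all $s$. In the stationary process, a batch of size $m_k$ and age $i$ contributes a $\operatorname{Bin}(m_k,\alpha^i)$ number of individuals to $X_0$.

Let $L_k$ be the contribution to $X_0$ of all batches smaller than $m_k$. Its law depends only on $m_1,\dots,m_{k-1}$. It has all exponential moments, because
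$$\log\mathbb Ee^{sL_k}=\sum_{l<k}\gamma_l\sum_{i\ge0}\bigl[\{1+\alpha^i(e^s-1)\}^{m_l}-1\bigr]<\infty.$$
We can therefore choose $m_k$ recursively so that $\mathbb Ee^{2k^2L_k}\le e^{m_k}$.

**Exceptional events.** As $k\to\infty$, each of the following events has probability $o(\gamma_k)$.

- $L_k>m_k/k$. The probability is at most $e^{m_k-2km_k}$.
- A batch larger than $m_k$ contributes to $X_0$. The probability is at most $C\sum_{l>k}m_l\gamma_l\le C\gamma_k\sum_{l>k}m_le^{-m_l}$.
- A batch of size $m_k$ and age at least $m_k$ contributes to $X_0$. The probability is at most $C\gamma_km_k\alpha^{m_k}$.
- Two or more batches of size $m_k$ have age less than $m_k$. The probability is at most $(m_k\gamma_k)^2$.

**Two almost identical events.** Fix $j\ge0$ and put $\mathcal J_j=(\alpha^{j+1/3},\alpha^{j-1/3})$. Let $k$ be large. Outside the exceptional events, $X_0/m_k\in\mathcal J_j$ requires a batch of size $m_k$ whose surviving fraction lies in $(\alpha^{j+2/3},\alpha^{j-1/3})$.

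The numbers $\alpha^i$ with $i\ne j$ are bounded away from this interval. For a batch of age $i\ne j$, Chebyshev's inequality therefore bounds the probability of such a fraction by $C_j\alpha^i/m_k$. Summing over all ages,
$$\Pr(X_0/m_k\in\mathcal J_j)\le\gamma_k\{1+o(1)\}.\tag{S20}$$

Now fix $n\ge1$, and consider the events
$$A_k=\{X_0/m_k\in\mathcal J_0\},\qquad A_k'=\{X_n/m_k\in\mathcal J_n\}.$$
The event $\{\Pi_{0,k}=1\}$ has probability asymptotic to $\gamma_k$. Conditionally on it, all other batches contribute at most $\mathbb EX_0$ in expectation to each of $X_0$ and $X_n$. By the law of large numbers, $(X_0,X_n)/m_k\to(1,\alpha^n)$ in conditional probability. Hence
$$\Pr(A_k\cap A_k')\ge\gamma_k\{1-o(1)\}.$$
Together with (S20) and stationarity, this shows that $\Pr(A_k)$, $\Pr(A_k')$ and $\Pr(A_k\cap A_k')$ are all asymptotic to $\gamma_k$. Since $\gamma_k\to0$, the correlation between the indicators of $A_k$ and $A_k'$ tends to one. Thus $\rho_X(n-1)=1$ for every $n\ge1$. ∎
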